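# Minimax Rates for Distributionally Robust Warm Starts with Many Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A warm start for a population of bandits can be made robust by hedging against shifts in both the subgroup weights and the subgroup distributions. The existing guarantee for this nested Kullback–Leibler objective deteriorates with the weight of the rarest subgroup. We remove that dependence and determine what replaces it. With $n$ historical tasks, $M$ subgroups and a warm-start class of entropy $D$, the empirical minimizer has worst-case excess robust regret of order $\sqrt{D/n}+M/n$. A debiased learner attains $\sqrt{D/n}+M/(n\log(e+n/D))$, and we prove that this is minimax optimal when the weights are unknown. Known weights allow a faster rate, which we determine up to the constant in an exponent. For a fixed finite class, they make consistent learning possible exactly when $M\le n^{1+o(1)}$.

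## 1 Introduction

A recommender system or an adaptive trial starts a new bandit for each person it meets, and the prior it starts from determines much of the early regret. Mukherjee et al. (2026) learn this prior by Distributionally Robust Warm-Starts (DRWS). The method minimizes worst-case regret over one Kullback–Leibler (KL) ball around the subgroup weights and one around each subgroup distribution. Their main result (Theorems 1 and 2) bounds the statistical error by $\sqrt{(D+\log M)/(nw_{\min})}$, where $w_{\min}\le1/M$ is the smallest weight. They attribute the dependence on $w_{\min}$ to the need to protect every subgroup.

We show that their assumptions impose no such cost. The error has a sampling part, which does not depend on the subgroups at all, and a bias part, which depends only on their number. The table summarizes the rates, with $\mathsf L=\log(e+n/D)$ and all errors capped at one.

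| Procedure | Statistical error |
|---|---|
| DRWS, bound of Mukherjee et al. (2026) | $\sqrt{(D+\log M)/(nw_{\min})}$ |
| DRWS, exact worst-case order | $\sqrt{D/n}+M/n$ |
| Best learner, unknown weights | $\sqrt{D/n}+M/(n\mathsf L)$ |
| Best learner, known weights, $M\le n$ | $\sqrt{D/n}+(M/n)\,e^{-\Theta(\sqrt{\mathsf L})}$ |

Other analyses of two-level robust objectives also pay for coverage of the individual groups (Mu et al., 2022; Luong et al., 2026). Our rates are closer to those for treatment effects with a discrete covariate (Zeng et al., 2024; Tan and Syrgkanis, 2026). There, each cell contributes a rational function of a few probabilities. Here, each subgroup contributes the value of an optimization problem over an arbitrary loss distribution, and the estimate must be accurate for a whole class of decisions.

**Contributions.**

- **A sharp analysis of DRWS.** We remove $w_{\min}$ without changing the algorithm (Theorem 1).
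- **A debiased learner.** We estimate each subgroup's contribution with exponentially small bias and combine the estimates to beat DRWS (Theorem 2).
- **Matching lower bounds.** We bound excess robust regret from below, jointly in the sample size, the number of subgroups and the entropy (Theorem 3).

Section 2 fixes the setting, Section 3 constructs the learner, Section 4 states the guarantees, and Section 5 discusses their limits. Appendix A credits related work and Appendix B contains the proofs.

## 2 Problem Setting

A task is a bandit with parameter $\vartheta$. It belongs to subgroup $m\in[M]$ with probability $w_m$ and is then drawn from $P_m$. These are the centres of the KL balls, written $\widehat w_m$ and $\widehat P_m$ by Mukherjee et al. A fixed base learner starts from a prior $\pi_\varphi$, $\varphi\in\Phi$. The loss $\ell(\vartheta;\varphi)$ is its regret over $T$ rounds, or a proxy for that regret. We measure losses in units of their upper bound $L_{\max}$, so $\ell\in[0,1]$.

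For a law $\nu$ on $[0,1]$, put $Z_\nu(\beta)=\int e^{\beta x}\,d\nu(x)$. KL duality gives

$$
\rho_\delta(\nu):=\sup_{D_{\rm KL}(Q\|\nu)\le\delta}\int x\,dQ=\inf_{\beta>0}\frac{\delta+\log Z_\nu(\beta)}{\beta}. \tag{1}
$$

When a minimizer exists we write it as $\beta(\nu)$ and call $1/\beta(\nu)$ the temperature. Let $\nu_m^\varphi$ be the law of $\ell(\vartheta;\varphi)$ under $P_m$, and let $[x]$ be the point mass at $x$. For radii $\delta_m,\delta_w>0$, the robust objective is

$$
c_m(\varphi)=\rho_{\delta_m}(\nu_m^\varphi),\qquad V(\varphi)=\rho_{\delta_w}\Big(\sum_m w_m[c_m(\varphi)]\Big). \tag{2}
$$

The data are $n$ independent tasks with their subgroup labels, of which $K_m$ lie in subgroup $m$. DRWS minimizes the objective $\widehat V$ obtained by putting empirical laws in place of the $\nu_m^\varphi$. It uses either the true weights or the empirical weights $K_m/n$. We assign cost zero to an empty subgroup.

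## 3 Debiased Evaluation of the Warm Start

Section 3.1 reduces the evaluation of $V$ to the estimation of a weighted sum of vectors. Section 3.2 estimates one summand, and Section 3.3 estimates the sum.

Fix a lower bound $\underline\delta>0$ on the radii and an upper bound $b$ on the inverse temperatures. Call $\nu$ *$b$-regular* if (1) has a minimizer $\beta(\nu)\le b$. Constants $c,C>0$ depend only on $b$ and $\underline\delta$ and may change between lines. For a failure probability $\alpha$ and the $\varepsilon$-covering number $\mathcal N(\varepsilon,\Phi)$, set

$$
D=\log\mathcal N(\varepsilon,\Phi)+\log(e/\alpha),\qquad \mathsf L=\log(e+n/D),\qquad \tau=\max\{\sqrt{\mathsf L},\log(M/n)\}. \tag{3}
$$

### 3.1 A Moment Representation

Let $\mathbb H=\ell^2$, let $\Psi(x)=((x/2)^j)_{j\ge0}$, and let $u_\nu=\int\Psi\,d\nu$. We have $\|\Psi(x)\|\le2/\sqrt3$ on $[0,1]$, and $\|\Psi(x)\|\le2$ for complex $|x|\le3/2$. The linear functional $Z_u(\beta)=\sum_j u_j(2\beta)^j/j!$ has norm at most $e^{2|\beta|}$, and $Z_{u_\nu}=Z_\nu$.

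**Lemma 1 (Analytic extension of the robust value).** *There is a constant $r\in(0,1)$ with the following property. Let $\delta\ge\underline\delta$ and let $\nu$ be $2b$-regular. Then $\beta(\nu)\ge\sqrt{8\underline\delta}$, and there is a holomorphic function $R_\nu$ on the complex ball $\|u-u_\nu\|<r$ that is real at real points and satisfies $|R_\nu|\le3/2$. Every law $\nu'$ with $u_{\nu'}$ in this ball satisfies*

$$
\rho_\delta(\nu')=R_\nu(u_{\nu'}),\qquad |\beta(\nu')-\beta(\nu)|\le C\|u_{\nu'}-u_\nu\|\le b .
$$

Write $F(\nu)=\Psi(\rho_\delta(\nu))$. Expand $\Psi(R_\nu(u_\nu+v))=\sum_{i\ge0}\mathcal A_i^\nu(v,\dots,v)$ with symmetric multilinear maps $\mathcal A^\nu_i$. Cauchy's inequality and polarization, which costs a factor $i^i/i!\le e^i$, give

$$
\|\mathcal A_i^\nu(v,\dots,v)\|\le2(\|v\|/r)^i,\qquad \|\mathcal A_i^\nu(v_1,\dots,v_i)\|\le2(e/r)^i\prod_l\|v_l\|. \tag{4}
$$

Now define

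$$
U(\varphi)=\sum_m w_m\Psi(c_m(\varphi)),\qquad 
\mathcal V(u)=1\wedge\min_{\sqrt{8\underline\delta}\le\gamma\le b}\frac{\delta_w+\log\max\{1,Z_u(\gamma)\}}{\gamma}. \tag{5}
$$

The map $\mathcal V$ is $C$-Lipschitz, and $V(\varphi)=\mathcal V(U(\varphi))$ whenever the outer law in (2) is $b$-regular. It therefore suffices to estimate $U(\varphi)$.

### 3.2 Estimators within a Subgroup

Given $K$ observations from $\nu$, set $k=\lfloor K/2\rfloor$ and $I=\lfloor\kappa k\rfloor$, where the constant $\kappa\in(0,1)$ is fixed in Appendix B.3. Let $\hat\nu$ be the empirical law of the first $k$ observations and $\hat u=u_{\hat\nu}$. If $I=0$, or if $\hat\nu$ is not $2b$-regular, put $Y=0$.

Otherwise, for each $1\le i\le I$, form $i$ disjoint blocks of size $\lfloor k/i\rfloor$ from the next $k$ observations. Let $\bar u_{i1},\dots,\bar u_{ii}$ be the block averages of $\Psi$, and put

$$
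Y=F(\hat\nu)+\sum_{i=1}^I\mathcal A_i^{\hat\nu}(\bar u_{i1}-\hat u,\dots,\bar u_{ii}-\hat u). \tag{6}
$$

The estimator $h_K$ is the projection of $Y$ onto the ball of radius $2$ about the origin. In particular $h_0=0$. We measure fluctuations by the sub-Gaussian norm $\|\xi\|_\psi=\inf\{s>0:\mathbb E e^{\|\xi\|^2/s^2}\le2\}$.

**Lemma 2 (Exponentially small bias).** *There is a constant $q\in(0,1)$ such that, for every $b$-regular $\nu$ and every $K\ge0$,*

$$
\|h_K-F(\nu)\|_\psi\le\frac{C}{\sqrt{K+1}},\qquad \|\mathbb Eh_K-F(\nu)\|\le Cq^K .
$$

### 3.3 Combining the Subgroups

Draw $n'\sim{\rm Poisson}(n/2)$ and keep the first $n'$ tasks. If $n'>n$, return the estimate $0$. In this subsection $K_m$ counts the retained tasks, so the $K_m$ are independent Poisson variables with means $\mu_m=nw_m/2$.

Fix $\varphi$. Let $h_{m,j}$ be the estimator of Section 3.2 applied to the first $j$ losses in subgroup $m$, and put $g_{m,j}=h_{m,j+1}-h_{m,j}$. By Lemma 2,

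$$
\|g_{m,j}\|\le4,\qquad \|\mathbb Eg_{m,j}\|\le Cq^j,\qquad \sum_{j\ge0}\mathbb Eg_{m,j}=\Psi(c_m(\varphi)). \tag{7}
$$

The increment $g_{m,j}$ can be computed only when $K_m>j$. We reweight the available increments to compensate for the missing ones.

**Unknown weights.** Let $J=\lceil\mathsf L/16\rceil$. For $1\le j\le J$, define $\chi_j(0)=0$ and, for $K\ge1$,

$$
\zeta_j(k)=\frac{2(-J/j)^k\,k!}{(2k+2)!},\qquad \chi_j(K)=K\,\mathbb E\prod_{l=1}^j\big(1-\zeta_j(N_l)\big).
$$

Here $(N_1,\dots,N_j)$ are the occupancies of $j$ equally likely bins after $K-1$ independent throws. For $j=0$ and $j>J$, put $\chi_j(K)=K\mathbf 1\{K>j\}$. The estimator is

$$
\widetilde U(\varphi)=\frac2n\sum_m\sum_{j<K_m}\chi_j(K_m)\,g_{m,j}. \tag{8}
$$

**Known weights.** Call $m$ *heavy* if $\mu_m\ge\mathsf L/(1-q)$ and *light* otherwise. Let $J_m$ be the largest integer $k\le\mathsf L$ with $\mathbb P(K_m\ge k)\ge e^{-\mathsf L/10}$. The estimator is

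$$
\widetilde U(\varphi)=\sum_{m\text{ heavy}}w_mh_{m,K_m}+\sum_{m\text{ light}}w_m\sum_{j<J_m}\frac{\mathbf 1\{K_m>j\}}{\mathbb P(K_m>j)}\,g_{m,j}. \tag{9}
$$

In both cases we set $\widetilde V=\mathcal V(\widetilde U)$ on a minimal $\varepsilon$-net of $\Phi$ and extend it to $\Phi$ by nearest neighbours. The learner returns a minimizer of $\widetilde V$.

## 4 Finite-Sample Analysis

The upper bounds use the three assumptions of Mukherjee et al. (2026).

**Assumption 1 (Bounded Lipschitz loss).** *The loss takes values in $[0,1]$ and is $L_\Phi$-Lipschitz in $\varphi$.*

**Assumption 2 (Non-degenerate temperatures).** *The set $\Phi$ is compact. For every $\varphi$, the inner temperatures in (2) are at least $\eta_{\min}>0$ and the outer temperature is at least $\lambda_{\min}>0$.*

**Assumption 3 (Proxy error).** *The objective $V^{\rm true}$ built from the exact regret satisfies $\sup_\Phi|V-V^{\rm true}|\le\epsilon_{\rm proxy}$.*

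We take $b=1/\min\{\eta_{\min},\lambda_{\min}\}$. Our constants depend on $\underline\delta$ where theirs depend on upper bounds for the temperatures, which they derive from the radii. Assumption 2 concerns the population only, so the empirical dual problems may be degenerate.

**Theorem 1 (Uniform convergence of DRWS).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\alpha$.*

*(a) For fixed counts $K_m\ge0$ and true weights,*

$$
\sup_\Phi|\widehat V-V|\le C\sqrt{D\sum_m\frac{w_m^2}{K_m+1}}+C\sum_m\frac{w_m}{K_m+1}+2L_\Phi\varepsilon .
$$

*(b) For $n$ tasks from the mixture, with true or empirical weights,*

$$
\sup_\Phi|\widehat V-V|\le C\Big(\sqrt{\frac Dn}+\frac Mn\Big)+2L_\Phi\varepsilon .
$$

Part (a) implies the earlier bound in terms of $\min_mK_m$. For equal weights and counts, it improves the leading term by a factor $\sqrt M$. The proof is in Appendix B.2.

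**Theorem 2 (Uniform convergence of the debiased evaluation).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\alpha$.*

*(a) With unknown weights and the estimator (8),*

$$
\sup_\Phi|\widetilde V-V|\le C\Big(\sqrt{\frac Dn}+\frac{M}{n\mathsf L}\Big)+L_\Phi\varepsilon .
$$

*(b) With known weights and the estimator (9),*

$$
\sup_\Phi|\widetilde V-V|\le C\Big(\sqrt{\frac Dn}+\Big(1\wedge\frac Mn\Big)e^{-c\mathsf L/\tau}\Big)+L_\Phi\varepsilon .
$$

The two parts are proved in Appendices B.4 and B.5.

**Corollary 1 (Excess robust regret).** *Suppose also that Assumption 3 holds. Let $\widehat\varphi$ minimize $\widehat V$ or $\widetilde V$, and let $\epsilon_{\rm est}$ be the corresponding bound above. With probability at least $1-\alpha$,*

$$
V^{\rm true}(\widehat\varphi)-\inf_\Phi V^{\rm true}\le2\epsilon_{\rm proxy}+2\epsilon_{\rm est}.
$$

Indeed, the function being minimized is uniformly within $\epsilon_{\rm proxy}+\epsilon_{\rm est}$ of $V^{\rm true}$.

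The lower bounds need Assumption 2 to be satisfiable with some slack.

**Assumption 4 (An anchor population).** *There are $M_0$ weights, loss laws and radii, together with an outer radius, such that all radii are at least $\underline\delta$, the inner temperatures strictly exceed $\eta_{\min}$, and the outer temperature strictly exceeds $\lambda_{\min}$.*

For any radii $\delta$ and $\delta_w$, this holds with $M_0=2$ once $\eta_{\min}$ and $\lambda_{\min}$ are small enough. Take Bernoulli losses with means $0<p_1<p_2<e^{-\delta}$ and weight $0<w_2<e^{-\delta_w}$.

**Theorem 3 (Lower bounds).** *Suppose Assumption 4 holds, and let constants depend also on the anchor. Let $n,d,T\ge1$ and $M>M_0$, and define $\mathsf L,\tau$ by (3) with $D=d$. Consider instances with at most $M$ subgroups and at most $2^d$ warm starts that satisfy Assumptions 1 and 2, and in which $T\ell$ is the exact regret of Thompson sampling on Bernoulli arms. For each possibly randomized learner of the type below, some such instance has*

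$$
\mathbb P\Big(V(\widehat\varphi)-\min_\Phi V\ge c\min\big\{1,\sqrt{d/n}+\mathcal R\big\}\Big)\ge\frac18 ,
$$

*where*

- *(a) $\mathcal R=M/(n\mathsf L)$ for a learner that is not given the weights;*
- *(b) $\mathcal R=(1\wedge M/n)\,e^{-C\mathsf L/\tau}$ for a learner that is given the weights;*
- *(c) $\mathcal R=M/n$ for DRWS, with true or empirical weights.*

The proof occupies Appendices B.6 to B.8. At a fixed small failure probability, part (a) matches Theorem 2(a) and part (c) matches Theorem 1(b) up to constant factors. Part (b) matches Theorem 2(b) up to the constant in the exponent.

**Sample complexity.** With unknown weights and $2^d$ warm starts, the number of tasks needed for a small excess robust regret $\epsilon$ is

$$
\Theta\Big(\frac d{\epsilon^2}+\frac{M}{\epsilon\log(e+M/(d\epsilon))}\Big).
$$

The earlier guarantee requires at least order $Md/\epsilon^2$. For fixed $d$, DRWS is uniformly consistent exactly when $M=o(n)$. The best learner is uniformly consistent exactly when $M=o(n\log n)$ if the weights are unknown, and exactly when $M\le n^{1+o(1)}$ if they are known.

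## 5 Conclusion and Limitations

Under non-degenerate temperatures, the rarest subgroup does not control the difficulty of learning a robust warm start. Entropy and the number of subgroups contribute separate terms, and debiasing reduces the second term to its minimax order.

Our constants are not optimized and can grow exponentially in $b$. Some condition like Assumption 2 is needed for polynomial rates, since without one even a single KL-robust value requires exponentially many samples in the inverse accuracy (Li, 2026). The debiased learner must be given $b$, and we make no claim about its running time. As in the original analysis, tasks are sampled from the nominal references and the proxy error is taken as given. The lower bounds are worst-case over arm sets and prior families, so a particular family may be easier.

## A Extended Related Work

Mu et al. (2022) use separate KL balls for contexts and rewards, and their plug-in guarantee requires uniform coverage. Luong et al. (2026) obtain optimal rates for a transport version in terms of a coverage coefficient. Mandal (2026) hedges against shifts of group weights in policy learning, with a sampling term of order at least $\sqrt{M/n}$. Wang et al. (2025) give a doubly robust estimator for conditional shift under rate conditions on nuisance estimates. These papers treat logged policy data, a different observation model from ours.

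Gaining a logarithm by polynomial approximation, and proving this optimal by moment matching, follows Jiao et al. (2015) and Wu and Yang (2016). For treatment effects with $M$ cells, Zeng et al. (2024) prove a plug-in bias of $M/n$ and a lower bound of $M/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. Our choice of a line on which $\mu t$ is constant in Appendix B.8 is adapted from Zeng et al. The hypercube reduction is due to Assouad (1983).

Taylor expansion around an independent pilot is an established debiasing method (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Lemma 2 runs it to an order proportional to the sample size. The inverse-probability telescoping in (9) is due to McLeish (2011) and Rhee and Glynn (2015), with the subgroup count serving as our random truncation level. Levy et al. (2020) and Roch et al. (2025) apply multilevel bias reduction to single robust values.

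## B Proofs

In Appendices B.2, B.4 and B.5 we fix $\varphi$ in the net and write $F_m=\Psi(c_m(\varphi))$. "With high probability" means with probability at least $1-e^{-D}/10$. Each proof uses fewer than ten such events per net point, so a union bound gives confidence $1-\alpha$. Both $V$ and $\widehat V$ are suprema of averages of $L_\Phi$-Lipschitz functions, which gives the terms in $\varepsilon$. When sampling from the mixture we may assume that $N:=n/D$ exceeds a large constant, since all errors are at most one.

### B.1 Analyticity and Concentration

*Proof of Lemma 1.* For $u\in\mathbb H$ define

$$
G(u,\beta)=\frac{\delta+\log Z_u(\beta)}\beta,\qquad H(u,\beta)=\beta^2\,\partial_\beta G(u,\beta).
$$

**Step 1: curvature.** Let $\Lambda=\log Z_\nu$ and $\beta_0=\beta(\nu)$. Then $H(u_\nu,\beta)=\int_0^\beta t\Lambda''(t)\,dt-\delta$. For any law this is nondecreasing in $\beta$, so a positive root is a global minimizer of $G$.

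The derivatives $\Lambda''$ and $\Lambda'''$ are central moments of a tilted law on $[0,1]$. Hence $\Lambda''\le1/4$ and $|\Lambda'''|\le\Lambda''$. From $H(u_\nu,\beta_0)=0$ we obtain $\delta\le\beta_0^2/8$ and $\delta\le e^{2b}\Lambda''(\beta_0)\beta_0^2/2$. Therefore

$$
\beta_0\ge\sqrt{8\underline\delta},\qquad \delta\le b^2/2,\qquad H_1:=\partial_\beta H(u_\nu,\beta_0)\ge\underline\delta e^{-2b}/b .
$$

**Step 2: the implicit function.** Since $Z_\nu(\beta_0)\ge1$, we have ${\rm Re}\,Z_u(\beta)\ge1/2$ and $|\beta|\ge\beta_0/2$ on a complex neighbourhood of $(u_\nu,\beta_0)$ of constant radius. There $G$ and $H$ are holomorphic, with first and second derivatives bounded by $C$.

Choose a small constant $r_1\le b$ and then a smaller constant $r$. For $\|u-u_\nu\|<r$, the map $\beta\mapsto\beta-H(u,\beta)/H_1$ is a $\frac12$-contraction of the disc $|\beta-\beta_0|\le r_1$ into itself. Its fixed point $\beta_u$ is the uniform limit of the iterates started at $\beta_0$. It is thus holomorphic in $u$, real for real $u$, and satisfies $|\beta_u-\beta_0|\le C\|u-u_\nu\|$.

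Set $R_\nu(u)=G(u,\beta_u)$. After shrinking $r$, we have $|R_\nu-\rho_\delta(\nu)|\le1/2$. When $u=u_{\nu'}$, Step 1 shows that $\beta_u$ is the global minimizer for $\nu'$. □

For $b$-regular $\nu$, any law $\nu'$, and $v=u_{\nu'}-u_\nu$, it follows that

$$
\|F(\nu')-F(\nu)\|\le C\|v\|,\qquad \|F(\nu')-F(\nu)-\mathcal A_1^\nu v\|\le C\|v\|^2. \tag{10}
$$

For $\|v\|\le r/2$ this comes from (4), and otherwise from boundedness. The coordinate of index one gives $|\rho_\delta(\nu')-\rho_\delta(\nu)|\le C\|v\|$.

**Lemma 3 (Sums in Hilbert space).** *For independent $\xi_i\in\mathbb H$ with $\sigma^2=\sum_i\|\xi_i\|_\psi^2$, the sum $S=\sum_i(\xi_i-\mathbb E\xi_i)$ satisfies $\|S\|_\psi\le C\sigma$. In particular $\|S\|\le C\sigma\sqrt D$ with high probability.*

*Proof.* This is the martingale argument of Yurinskii (1974). Orthogonality gives $\mathbb E\|S\|\le C\sigma$. The $i$-th Doob martingale difference of $\|S\|$ is bounded in absolute value by $\|\xi_i\|+\mathbb E\|\xi_i\|$. Its conditional moment generating function at $t$ is therefore at most $\exp(Ct^2\|\xi_i\|_\psi^2)$. Multiplying these bounds proves the claim. □

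### B.2 Uniform Convergence of DRWS

*Proof of Theorem 1.* Let $\widehat F_m=\Psi(\widehat c_m)$, where $\widehat c_m$ is the empirical cost. Let $\widehat U$ be the average of the $\widehat F_m$ under the weights that DRWS uses. Applying (10) to the outer law gives $|\widehat V-V|\le C\|\widehat U-U\|$.

**Step 1: fixed counts.** Lemma 3 and (10) give

$$
\|\widehat F_m-F_m\|_\psi\le C(K_m+1)^{-1/2},\qquad \|\mathbb E\widehat F_m-F_m\|\le C(K_m+1)^{-1}.
$$

The second bound holds because the linear term in (10) has mean zero. Both bounds are trivial for $K_m=0$. Lemma 3 across subgroups now shows that, for any fixed $w'_m\ge0$, with high probability

$$
\Big\|\sum_mw'_m(\widehat F_m-F_m)\Big\|\le C\sqrt{D\sum_m\frac{w_m'^2}{K_m+1}}+C\sum_m\frac{w'_m}{K_m+1}. \tag{11}
$$

Taking $w'=w$ proves (a).

**Step 2: empirical weights.** Condition on the labels $z_1,\dots,z_n$. If $w'_m\le2K_m/n$, the right side of (11) is at most $C(\sqrt{D/n}+M/n)$. Take $w'_m=K_m/n$. The remaining error is $n^{-1}\sum_i(F_{z_i}-U)$, whose norm is at most $C\sqrt{D/n}$ with high probability by Lemma 3.

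**Step 3: true weights.** Take $w'_m=\min\{w_m,2K_m/n\}$. The remaining error is at most

$$
4\sum_m(w_m-2K_m/n)_+=\frac8n\max_{S\subset[M]}(nw_S/2-K_S),
$$

where $w_S$ and $K_S$ denote sums over $S$. Since $K_S$ is binomial, $\mathbb Ee^{-K_S}\le e^{-nw_S/2}$. By Markov's inequality and a union bound over $S$, the maximum is at most $M+D+3$ with high probability. As $D\le n$, this proves (b). □

### B.3 Exponentially Small Bias

*Proof of Lemma 2.* If $I=0$, then $K\le C$ and both claims are trivial. Assume $I\ge1$, and write $u=u_\nu$ and $F=F(\nu)$.

**Step 1: a good event.** Lemma 3 and the independence of disjoint blocks give

$$
\mathbb Ee^{ck\|\hat u-u\|^2}\le2,\qquad \mathbb E\exp\Big(\frac{ck}i\sum_{l\le i}\|\bar u_{il}-u\|^2\Big)\le2^i .
$$

Apply Markov's inequality with exponents $t+2$ and $t+2+2i$ respectively, and sum over $i$. For a universal $C_1\ge1$ and every $t\ge1$, this gives an event $E_t$ of probability at least $1-e^{-t}$ on which

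$$
\|\hat u-u\|^2\le\frac{C_1t}k,\qquad \frac1i\sum_{l\le i}\|\bar u_{il}-\hat u\|^2\le\frac{C_1(t+i)}k\quad(1\le i\le I).
$$

Set $\kappa_1=r^2/(32e^2C_1)$ and $\kappa=\kappa_1/(2\log(4e/r))$.

**Step 2: fluctuations.** Let $1\le t\le\kappa_1k$. On $E_t$ we have $\|\hat u-u\|\le r/4$, so $\hat\nu$ is $2b$-regular by Lemma 1. By (4) and the arithmetic–geometric mean inequality, the $i$-th summand of (6) has norm at most $2x_i^i$, where

$$
x_i=(e/r)\sqrt{C_1(t+i)/k}\le1/4 .
$$

Hence $\|Y\|\le2/\sqrt3+2/3<2$, and so $h_K=Y$. Using $x_i^i\le4^{1-i}x_i$ and (10), we also get $\|h_K-F\|\le C\sqrt{t/k}$. For $t>\kappa_1k$ this last inequality holds surely, because $\|h_K-F\|\le4$. These tail bounds prove the first claim.

**Step 3: bias.** Condition on any pilot with $\|\hat u-u\|\le r/4$. Multilinearity and independence give

$$
\mathbb E[Y\mid\hat\nu]=\sum_{i=0}^I\mathcal A_i^{\hat\nu}(u-\hat u,\dots,u-\hat u).
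$$

By Lemma 1 at $\hat\nu$, the full series equals $F$. By (4), its tail has norm at most $4^{-I}$.

The event that the pilot is farther away or that $h_K\ne Y$ lies outside $E_{\kappa_1k}$. Moreover, $\|Y\|\le4(4e/r)^I$ always. Therefore

$$
\|\mathbb Eh_K-F\|\le4^{-I}+C(4e/r)^Ie^{-\kappa_1k}\le4^{-I}+Ce^{-\kappa_1k/2}\le Cq^K .\qquad\square
$$

### B.4 Unknown Weights

We analyse (8) and (9) on an infinite sequence of tasks. With high probability $|n'-n/2|\le C\sqrt{nD}\le n/2$, and then the analysed estimator is the one actually computed. The counts are independent of the sequences of losses within the subgroups.

*Proof of Theorem 2(a).* Fix $1\le j\le J$ and put $\theta=J/j$.

**Step 1: the mean of the coefficients.** If $1\le K\le j$, some bin is empty. Since $\zeta_j(0)=1$, we get $\chi_j(K)=0$. Under a Poisson law of mean $x$, the expectation of $\zeta_j$ is

$$
f(x)=e^{-x}\,\frac{2(1-\cos\sqrt{\theta x})}{\theta x}\in\Big[0,\ 1\wedge\frac4{\theta x}\Big].
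$$

Let $K\sim{\rm Poisson}(\mu)$. The identity $\mathbb E[K\phi(K-1)]=\mu\mathbb E\phi(K)$ and Poisson splitting give $\mathbb E\chi_j(K)=\mu(1-f(\mu/j))^j$. Hence, for every $\mu$,

$$
|\mathbb E\chi_j(K)-\mu|\le\mu jf(\mu/j)\le4j^3/J .
$$

The corresponding difference is $0$ for index $0$. For an index $j>J$ it is $\mathbb E[K\mathbf 1\{K\le j\}]\le j$. With $Y_m=\sum_{j<K_m}\chi_j(K_m)g_{m,j}$, display (7) yields

$$
\|\mathbb EY_m-\mu_mF_m\|\le\frac CJ\sum_{j\le J}j^3q^j+C\sum_{j>J}jq^j\le\frac CJ. \tag{12}
$$

**Step 2: the size of the coefficients.** Since $(2k+2)!/(k+1)!\ge2\,k!$, we have $(k+1)|\zeta_j(k)|\le\theta^k/k!\le e^\theta$. Each $N_l$ is binomial with parameters $K-1$ and $1/j$, so $\mathbb E(N_l+1)^{-1}\le j/K$. Telescoping the product gives

$$
|\chi_j(K)-K|\le K(2e^\theta)^{j-1}\sum_{l\le j}\mathbb E|\zeta_j(N_l)|\le j^22^je^J .
$$

Consequently $Y_m=K_mh_{m,K_m}+W_m$, where $\|W_m\|\le4J^3(2e)^J\le Ce^{2J}\le CN^{1/8}$.

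**Step 3: concentration.** Write $\bar h_{m,k}=\mathbb Eh_{m,k}$ for fixed $k$, and decompose

$$
Y_m-\mu_mF_m=K_m(h_{m,K_m}-\bar h_{m,K_m})+(K_m-\mu_m)F_m+\big[K_m(\bar h_{m,K_m}-F_m)+W_m\big].
$$

We sum each term over $m$, with all bounds holding with high probability.

- Given the counts, the first terms are independent and centred, with $\psi$-norms at most $C\sqrt{K_m}$. Their sum has norm at most $C\sqrt{nD}$.
- The second terms sum to $\sum_{i\le n'}(F_{z_i}-U)+(n'-n/2)U$, which also has norm at most $C\sqrt{nD}$.
- The bracketed terms are independent and bounded by $CN^{1/8}$, since $kq^k\le C$. Their means are bounded by (12). Their sum has norm at most $CM/J+CN^{1/8}\sqrt{DM}$.

Divide by $n/2$ and use

$$
N^{1/8}\frac{\sqrt{DM}}n=\sqrt{N^{-1/2}\cdot N^{-1/4}\frac Mn}\le N^{-1/2}+\frac{CM}{n\mathsf L}.
$$

The Lipschitz property of $\mathcal V$ completes the proof. □

### B.5 Known Weights

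*Proof of Theorem 2(b).* Put $m_*=1\wedge M/n$.

**Step 1: heavy subgroups.** Each has bias at most $C\mathbb Eq^{K_m}=Ce^{-(1-q)\mu_m}\le C/N$. Since $\mathbb P(K_m\le\mu_m/2)\le e^{-\mu_m/8}$, Lemma 2 gives

$$
\mathbb P(\|h_{m,K_m}-F_m\|>x)\le e^{-\mu_m/8}\mathbf 1\{x<4\}+2e^{-c\mu_mx^2}.
$$

Thus $\|h_{m,K_m}-F_m\|_\psi\le C/\sqrt{\mu_m}$. As $\sum_m w_m^2/\mu_m\le2/n$, Lemma 3 bounds the total error of the heavy subgroups by $CN^{-1/2}$ with high probability.

**Step 2: fluctuations of light subgroups.** Each light weight is at most $C\mathsf L/n$, so the squares of these weights sum to at most $C\mathsf L^2m_*/n$. Each inner sum in (9) has norm at most $4\mathsf Le^{\mathsf L/10}$. With high probability the centred total has norm at most

$$
C\mathsf L^2N^{1/10-1/2}\sqrt{m_*}\le CN^{-3/8}\sqrt{m_*}\le C\big(N^{-1/2}+m_*N^{-1/4}\big).
$$

This is within the claimed bound because $\tau\ge1$.

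**Step 3: bias of light subgroups.** The inner sum has mean $\mathbb Eh_{m,J_m}$, so its bias is at most $Cq^{J_m}$. The subgroups with $\mu_m\le e^{-2\tau}$ have total weight at most

$$
2(M/n)e^{-2\tau}\le2m_*e^{-\tau}\le2m_*e^{-\mathsf L/\tau}.
$$

For any other light subgroup and $1\le k\le\mathsf L$, the inequality $\log k\le\sqrt{\mathsf L}\le\tau$ gives

$$
\mathbb P(K_m\ge k)\ge\mathbb P\big({\rm Poisson}(e^{-2\tau})=k\big)\ge e^{-1-2k\tau-k\log k}\ge e^{-4k\tau}.
$$

Hence $J_m\ge\lfloor\mathsf L/(40\tau)\rfloor$, and these subgroups contribute at most $C\min\{1,\mathsf LM/n\}e^{-c\mathsf L/\tau}$. If $M>n$, this is the required bound. If $M\le n$, then $\mathsf L/\tau=\sqrt{\mathsf L}$, and halving $c$ absorbs the factor $\mathsf L$. □

### B.6 Ingredients of the Lower Bounds

Constants may now depend on the anchor, and $N=n/d$.

**Realization by Thompson sampling.** We construct abstract losses on $\Phi=\{0,1\}^d$, where every $[0,1]$-valued loss is $1$-Lipschitz. To realize such a loss, use one arm of mean $1$ and, for each $\varphi$, an arm whose mean is one minus the loss of $\varphi$ on the task. Let $\pi_\varphi$ be the product prior that is uniform on $[2/3,1]$ for arm $\varphi$ and uniform on $[0,1/3]$ for all other arms.

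Posteriors stay in these intervals, so Thompson sampling always plays arm $\varphi$ and has regret exactly $T\ell$. The vector of arm means is a fixed function of the abstract task, so it reveals no additional information.

**Adding subgroups to the anchor.** In the anchor subgroups the loss does not depend on $\varphi$. We scale their weights by $1-\omega$ and add new subgroups of total weight $\omega$. This moves $U(\varphi)$ by at most $4\omega$. By Lemma 1, there is a constant $\omega_0>0$ such that the outer condition of Assumption 2 holds whenever $\omega\le\omega_0$.

Let $\gamma\in[\sqrt{8\underline\delta},b]$ be the outer minimizer for $\varphi$. Using it as a trial value for $\varphi'$ gives

$$
V(\varphi)-V(\varphi')\ge c\sum_mw_m\big(e^{\gamma c_m(\varphi)}-e^{\gamma c_m(\varphi')}\big) \tag{13}
$$

whenever the sum is nonnegative.

**A two-parameter family.** All new subgroups use the radius $\delta$ of the first anchor subgroup, and we write $\rho=\rho_\delta$. Mix a little mass on $\mathcal X=\{0,\frac13,\frac23,1\}$ into the law of that subgroup. By Lemma 1, this gives a law $\nu_0$ with an atom at each point of $\mathcal X$ and with $\beta_0:=\beta(\nu_0)<1/\eta_{\min}$. Put $\rho_0=\rho(\nu_0)$ and $a=(\log Z_{\nu_0})''(\beta_0)>0$.

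For a fixed signed measure $\sigma$ on $\mathcal X$ of total mass zero, Lemma 1 and stationarity at $\beta_0$ give

$$
\rho(\nu_0+s\sigma)=\rho_0+\frac{sZ_\sigma(\beta_0)}{\beta_0Z_{\nu_0}(\beta_0)}+O(s^2). \tag{14}
$$

By Rolle's theorem, a nonzero combination of $1,e^{\beta_0x},xe^{\beta_0x},x^2e^{\beta_0x}$ has at most three real zeros. So there are signed measures $\sigma_0,\sigma_1,\sigma_2$ on $\mathcal X$, each of total mass zero, with

$$
Z^{(i)}_{\sigma_j}(\beta_0)=Z_{\nu_0}(\beta_0)\mathbf 1\{i=j\},\qquad 0\le i,j\le2 .
$$

Let $\nu_{s,t}=\nu_0+s\sigma_1+t\sigma_2$. For a small constant $t_0$ and $s,t\in[0,t_0]$, these are probability laws with temperature above $\eta_{\min}$. At $\beta_0$, the dual objective of $\nu_{s,t}$ has value $\rho_0$, first derivative $s/\beta_0$, and second derivative $(a+t)/\beta_0+O(s)$. Its third derivative is bounded nearby. Lemma 1, applied at $\nu_{0,t}$, places its minimizer within $O(s)$ of $\beta_0$. Minimizing the Taylor expansion gives, uniformly in $t$,

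$$
\rho(\nu_{s,t})=\rho_0-\frac{s^2}{2\beta_0(a+t)}+O(s^3). \tag{15}
$$

This lets us work with the explicit function $1/(a+t)$ in place of the robust value.

**Assouad's argument.** Let $v$ be uniform on $\{0,1\}^d$. Suppose that flipping any one bit of $v$ changes the law of the data by at most $1/4$ in total variation. Then any learner gets each bit wrong with probability at least $3/8$. Consequently $S=\{l:\widehat\varphi_l\ne v_l\}$ satisfies

$$
\mathbb P(|S|\ge d/8)\ge1/4. \tag{16}
$$

### B.7 From Matched Moments to Excess Regret

**Lemma 4 (Reduction).** *There is a constant $c_0>0$ with the following property. Let $\Pi_+,\Pi_-$ be finitely supported laws of $(\mu,t)\in(0,\mu_{\max}]\times[0,t_0]$. Suppose they give the same expectation to every polynomial in $(\mu,\mu t)$ of degree less than $k$, where $k\ge2$. Put*

$$
\bar\mu=\mathbb E_\pm\mu,\qquad X=\frac\mu{a+t},\qquad \Delta=\frac{\mathbb E_+X-\mathbb E_-X}{\bar\mu},
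$$

*and assume $\Delta>0$. Let $B\ge1$ be an integer such that*

1. *$2dB\le M-M_0$ and $dB\bar\mu\le c_0n$;*
2. *${\rm Var}_\pm X\le c_0B\bar\mu^2\Delta^2$;*
3. *$2e\mu_{\max}/k\le1/2$ and $B(2e\mu_{\max}/k)^k\le1/16$.*

*Then every learner that is not given the weights has excess robust regret at least $c\,dB\bar\mu\Delta^3/n$, with probability at least $1/8$, on some instance allowed in Theorem 3. If $\mu$ is deterministic, the same holds for learners that are given the weights.*

*Proof.* Set $s=c_1\Delta$ for a small constant $c_1$. Since $\Delta\le1/a$, we may assume $s\le t_0$.

**Step 1: a random instance.** Add subgroups $m=(l,j,i)\in[d]\times\{0,1\}\times[B]$. Draw $v$ uniformly. Draw the pairs $(\mu_m,t_m)$ independently, from $\Pi_+$ if $j=v_l$ and from $\Pi_-$ otherwise.

A task in subgroup $m$ carries its label and independent values $x\sim\nu_{s,t_m}$ and $x'\sim\nu_0$. Its loss is $x$ if $\varphi_l=j$ and $x'$ otherwise. Give the anchor subgroups fixed intensities $\mu_m$ that are proportional to their weights and sum to $100n$. Finally set $w_m=\mu_m/\sum_{m'}\mu_{m'}$. These weights are deterministic if $\mu$ is.

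**Step 2: indistinguishability.** Draw ${\rm Poisson}(\mu_m)$ tasks from each subgroup. By Chebyshev's inequality, there are at least $n$ tasks in total with probability at least $0.98$. Conditionally on this event and on the instance, the first $n$ tasks in a random order are an independent sample from the population. We run the learner on them, and output an arbitrary warm start if there are too few.

For one new subgroup, the $x$-values form a random sequence. Its law on sequences of length $p$ is

$$
\mathbb E_\pm\Big[e^{-\mu}\frac{(\mu\nu_{s,t})^{\otimes p}}{p!}\Big]=\sum_{i\ge0}\mathbb E_\pm\Big[\frac{(-\mu)^i(\mu\nu_{s,t})^{\otimes p}}{i!\,p!}\Big].
$$

The measure $\mu\nu_{s,t}$ is linear in $(\mu,\mu t)$, so terms with $i+p<k$ agree under the two priors. The total variation distance is therefore at most

$$
\sum_{p\ge k}\frac{(2\mu_{\max})^p}{p!}\le2\Big(\frac{2e\mu_{\max}}k\Big)^k\le\frac1{8B}.
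$$

The $x'$-values and the anchor tasks add no information about $v$. Flipping a bit affects $2B$ subgroups, so (16) holds.

**Step 3: separation.** Let $X_{lj}=\sum_iX_{(l,j,i)}$, and let $\Sigma$ be the total intensity of the new subgroups. By Markov's inequality and condition 2, with probability at least $1-2/25$,

$$
\Sigma\le50\,dB\bar\mu,\qquad \sum_{l,j}\big|X_{lj}-\mathbb E[X_{lj}\mid v]\big|\le50\sqrt{c_0}\,dB\bar\mu\Delta .
$$

For small $c_0$, the new subgroups then have total weight at most $\omega_0$, the instance satisfies Assumption 2, and $\sum_m\mu_m\le Cn$.

Suppose also that $|S|\ge d/8$. Let $\gamma$ be the outer minimizer for $\widehat\varphi$, and put $\kappa_\gamma=\gamma e^{\gamma\rho_0}/(2\beta_0)\ge c$. By (15),

$$
\begin{aligned}
\sum_m\mu_m\big(e^{\gamma c_m(\widehat\varphi)}-e^{\gamma c_m(v)}\big)
&\ge\kappa_\gamma s^2\sum_{l\in S}\big(X_{l,v_l}-X_{l,1-v_l}\big)-Cs^3\Sigma\\
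&\ge s^2dB\bar\mu\Delta\Big[\kappa_\gamma\big(\tfrac18-50\sqrt{c_0}\big)-Cc_1\Big].
\end{aligned}
$$

For small $c_0$ and $c_1$, the bracket is at least a positive constant, and (13) gives the claimed regret. All the required events hold together with probability at least $1/4-0.02-0.08>1/8$. Averaging over the random instance yields a fixed admissible instance. □

### B.8 Proof of the Lower Bounds

*Proof of Theorem 3.* It suffices to obtain each of the two terms on some instance.

**Step 1: the sampling term.** Add one subgroup of weight $\omega_0$. Its task is $(l,x_0,x_1)$, with $l$ uniform on $[d]$, and its loss is $x_{\varphi_l}$. Given $l$, draw $x_{v_l}\sim\nu_0$ and $x_{1-v_l}\sim\nu_0+s\sigma_0$ independently.

Since $\nu_0$ charges every point of $\mathcal X$, flipping one bit of $v$ gives a KL divergence of at most $Cns^2/d$ between the laws of the data. For $s=c\min\{1,\sqrt{d/n}\}$, Pinsker's inequality gives (16). The loss law of $\widehat\varphi$ is $\nu_0+(s|S|/d)\sigma_0$. By (14) and (13), the excess regret is at least $cs$ when $|S|\ge d/8$. The weights are fixed, so this applies in all three parts.

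In parts (a) and (b), Step 1 already suffices if $N$ is bounded or $M\le\sqrt{nd}$. For those parts we now assume that $N$ is large and $M/d\ge\sqrt N$.

**Step 2: part (a).** Let $k=\lceil3\mathsf L\rceil$ and

$$
p(y)=y(y+1)(y+2)\prod_{i=1}^k(1-y/i^2).
$$

Give each root $y$ of $p$ the signed mass $\omega_y=1/p'(y)$. Partial fractions give $\sum_y\omega_y/(z-y)=1/p(z)$. Expanding at infinity shows that $\sum_y\omega_yy^j=0$ for $0\le j\le k+1$. At $y=0,-1,-2$ the masses have absolute value at most $1$, and the mass at $0$ is $1/2$. At the other roots,

$$
|p'(i^2)|=(i^2+1)(i^2+2)\frac{(k+i)!\,(k-i)!}{2\,k!^2}\ge\frac{i^4}2 .
$$

The positive and negative parts of this signed measure thus have a common mass $W\in[1/4,C]$, and $\sum_y|\omega_y|(y+3)\le C$.

Normalize the two parts to probability laws, and map $y$ to

$$
\mu=\mu_*(y+3),\qquad t=\frac{t_0}{y+3},\qquad\text{where }\mu_*=\frac1{8ek}.
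$$

The product $\mu t$ is constant, so the moment condition of Lemma 4 holds. Also $\mu_*\le\bar\mu\le C\mu_*$ and $2e\mu_{\max}/k\le1/2$. With $z=t_0/a$,

$$
X=\frac{\mu_*}a\Big(y+3-z+\frac{z^2}{y+3+z}\Big).
$$

The two expectations of $X$ therefore differ by $\mu_*z^2/(aW|p(-3-z)|)$. This is at least $c\mu_*$, because $\prod_{i\ge1}(1+(3+z)/i^2)$ converges. Labelling the two laws suitably, we get $\Delta\ge c$.

Take $B=\lfloor c_2\min\{M/d,N\mathsf L\}\rfloor$ for a small constant $c_2$, which gives condition 1. Condition 2 holds for large $N$, since ${\rm Var}_\pm X\le Ck^2$ and $B\bar\mu^2\Delta^2\ge c\sqrt N/k^2$. Condition 3 holds since $B2^{-k}\le\mathsf L/N$. Lemma 4 gives excess regret at least $c\min\{1,M/(n\mathsf L)\}$.

**Step 3: part (b).** Take

$$
\mu=\min\{c_0,1/(4e)\}\,e^{-\tau},\qquad B=\lfloor M/(4d)\rfloor,\qquad k=\lceil\mathsf L/\tau\rceil+4 .
$$

Let $t=t_0i/k$ have probability $2^{1-k}\binom ki$, with $i$ even under $\Pi_+$ and odd under $\Pi_-$. A $k$-th finite difference annihilates polynomials of degree less than $k$, so the moment condition holds. The same finite difference gives

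$$
\Delta=\frac{2^{1-k}\,k!\,(t_0/k)^k}{\prod_{i=0}^k(a+t_0i/k)}\ge e^{-Ck}.
$$

Condition 1 holds because $M$ is large and $Me^{-\tau}\le n$. Condition 2 holds for large $N$, because $X\le\mu/a$, $B\ge\sqrt N/8$ and $k\le\sqrt{\mathsf L}+5$. For condition 3, note that $B\le e^{\mathsf L+\tau}$ and $2e\mu/k\le e^{-\tau}/2$. Hence

$$
B(2e\mu/k)^k\le e^{\mathsf L+\tau-k\tau}\le e^{-3}<1/16 .
$$

Lemma 4 gives excess regret at least $c(M/n)e^{-\tau}e^{-C\mathsf L/\tau}$. The factor $(M/n)e^{-\tau}$ equals $1$ if $\tau=\log(M/n)$, and equals $(M/n)e^{-\mathsf L/\tau}$ if $\tau=\sqrt{\mathsf L}$. Both cases give (b).

**Step 4: part (c).** Put $B=\min\{M-M_0,n\}$. If $B$ is bounded, then $1\wedge M/n\le C/n$ and Step 1 suffices. Assume that $B$ is large.

Let $\gamma_0$ be the outer minimizer of the anchor. We may assume $\beta_0\ne\gamma_0$, since replacing $\nu_0$ by $\nu_{s,0}$ for a small $s>0$ moves its minimizer. The functions $1,e^{\beta_0x},e^{\gamma_0x}$ are then linearly independent on $\mathcal X$. By (14), a small fixed perturbation $\nu_1$ of $\nu_0$ has temperature above $\eta_{\min}$ and satisfies

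$$
\rho(\nu_1)>\rho(\nu_0),\qquad Z_{\nu_1}(\gamma)\le Z_{\nu_0}(\gamma)-c_3\quad(\gamma\in\mathcal I),
$$

for a constant $c_3>0$ and a compact neighbourhood $\mathcal I$ of $\gamma_0$.

Use two warm starts. Add $B$ subgroups of weight $\theta/n$, with a constant $\theta\le\omega_0$, in which $\varphi\in\{0,1\}$ has loss law $\nu_\varphi$. By (13), $V(1)-V(0)\ge c\theta B/n$. We show that DRWS nevertheless tends to select $\varphi=1$.

Let $n_1$ count the tasks that are alone in a new subgroup, and let $n_2$ count the other tasks in new subgroups. Then $n_1+n_2$ is binomial with mean $\theta B$, and $\mathbb En_2\le\theta^2B$. Choose $\theta$ small and then $B$ large. With probability at least $1/2$, all of the following hold.

- We have $n_2\le4\theta^2B$ and $\theta B/2\le n_1\le2\theta B$, by Markov's and Chebyshev's inequalities.
- For all $\gamma\in\mathcal I$, the average of $e^{\gamma\ell(\vartheta;1)}-e^{\gamma\ell(\vartheta;0)}$ over the $n_1$ tasks is at most $-c_3/2$, by Lemma 3 applied to their features.
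- The empirical outer minimizer $\hat\gamma$ for $\varphi=0$ lies in $\mathcal I$, by Lemma 1 and the law of large numbers in the anchor subgroups.

A new subgroup with one task receives weight $\bar w=1/n$ or $\bar w=\theta/n$, according to the version of DRWS. One with $K\ge2$ tasks receives weight at most $K\bar w$. Empty subgroups and anchor subgroups contribute equally to both warm starts. So the empirical outer exponential moment at $\hat\gamma$ for $\varphi=1$, minus that for $\varphi=0$, is at most

$$
\bar w\,(-c_3n_1/2+Cn_2)<0 .
$$

Thus $\widehat V(1)<\widehat V(0)$, and DRWS incurs excess robust regret at least $c(1\wedge M/n)$. □
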